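# Neyman-Pearson classification: semiparametric models and sharp sample size requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman-Pearson (NP) classifier must keep its type I error under $\alpha$ with probability at least $1-\delta$. The distribution-free umbrella algorithm needs $\log\delta/\log(1-\alpha)$ class 0 observations for this. Tong et al. (2020) removed the requirement by assuming the linear discriminant analysis (LDA) model. We study how far that assumption can be weakened. Under LDA, the two classes are translates of each other and their log density ratio is linear. We demand type I error control under one of these properties alone, and measure power on Gaussian data.

First, fix any dimension and sample sizes $n_0\ge1$, $n_1\ge2$, and ask that the type II error vanish as the class means move apart. Under the translation model, the infimum of attainable $\delta$ is $\max\{(1-\alpha)^{n_0+n_1},\rho\}$, up to an additive $\alpha^{n_1-1}$. Here $\rho$ is an explicit function of the sample sizes. Under the logistic model, the infimum remains $(1-\alpha)^{n_0}$.

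Second, fix the dimension and $n_0$, and let $n_1$ and the Mahalanobis distance $\Delta$ diverge. We find the exact limit of the best probability of meeting a type II error target under the logistic model. It depends on $\Delta$ through $(\log n_1)/\Delta$, so that for small $n_0$, greater separation can make the problem harder. Finally, again for fixed dimension and $n_0$, we derive the first-order phase diagram of all three models as $\alpha,\delta\to0$.

## 1 Introduction

In many binary classification problems, one kind of mistake matters more than the other. We code the class that must not be missed, such as patients with a severe disease, as class 0. The *type I error* of a classifier is its error rate on class 0, and its *type II error* is its error rate on class 1. The Neyman-Pearson (NP) paradigm (Scott and Nowak, 2005; Rigollet and Tong, 2011) minimizes the second subject to a bound $\alpha$ on the first. Since a trained classifier is random, the bound is allowed to fail with a small probability $\delta$, the *violation rate*.

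The umbrella algorithm of Tong et al. (2018) provides this guarantee for all distributions, using order statistics as in the tolerance limits of Wilks (1941). It needs $(1-\alpha)^{n_0}\le\delta$, which means 59 class 0 observations when $\alpha=\delta=.05$. Motivated by a cancer study with only 31, Tong et al. (2020) built a threshold under the linear discriminant analysis (LDA) model that has no such requirement. They proposed other models, including heavy-tailed ones, for future work.

Later work has taken several directions. Wang et al. (2024) removed sample splitting under LDA when the class sizes are comparable. Kalan and Kpotufe (2024) characterized distribution-free minimax rates over VC classes. Gruffaz et al. (2026) extrapolate beyond the observed range of the protected class under extreme value assumptions. Zhang et al. (2026) derived NP oracle inequalities under label noise in the density ratio, or logistic, model of Anderson (1979). Outside the NP paradigm, Chen (2026) studies the efficiency that a tiny sample gains from a massive auxiliary one. To our knowledge, it was not known how many observations of each class are necessary for NP control under an assumption that only links the two classes.

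LDA contains two such links. The classes are translates of one distribution, and their log density ratio is linear. We impose each link separately and leave the shape of the distributions arbitrary. The answers are very different.

*Under translation, class 1 observations can replace class 0 observations.* Suppose we ask only for high power on sufficiently separated Gaussian classes. At $\alpha=\delta=.05$, we still need 59 observations, but only one of them has to come from class 0. For small $\delta$ a second requirement appears: the total sample size must be at least of order $n_0\delta^{-1/n_0}$. Theorem 5 shows that the critical violation rate is the maximum of these two obstructions, up to an additive $\alpha^{n_1-1}$. This holds at fixed sample sizes and in every dimension.

*Under the logistic model, separation works against the user.* For fixed dimension and small fixed $n_0$, the class 1 sample must be exponentially large in the Mahalanobis distance. Theorem 6 gives the exact exponent. It is classical that logistic regression loses efficiency relative to LDA as the classes separate (Efron, 1975), and that its maximum likelihood estimate does not exist for separated samples (Albert and Anderson, 1984). Those results concern one estimator. Ours is a loss of power that no valid procedure can avoid.

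Section 2 defines the models and criteria, and Section 3 builds the classifiers. Section 4 contains the lower bounds and main theorems. Section 5 discusses their limitations. The longer proofs are in the Appendix.

## 2 Notations and model setup

We observe independent i.i.d. samples $X^0_1,\dots,X^0_{n_0}\sim P_0$ and $X^1_1,\dots,X^1_{n_1}\sim P_1$ in $\mathbb R^d$, and write $n=n_0+n_1$. A *procedure* maps the samples, and possibly independent randomness, to a classifier $\hat\phi:\mathbb R^d\to[0,1]$. Here $\hat\phi(x)$ is the probability of assigning $x$ to class 1. Its errors are
$$R_0(\hat\phi)=\int\hat\phi\,dP_0,\qquad R_1(\hat\phi)=\int(1-\hat\phi)\,dP_1 .$$
Procedures need not split the sample or use a linear score. We consider four models for $(P_0,P_1)$.

- The *LDA model* $\mathcal G$: $P_j=\mathcal N(\mu^j,\Sigma)$ with $\Sigma$ positive definite.
- The *translation model* $\mathcal T$: $P_0$ is arbitrary, and $P_1$ is its translate by some $h\in\mathbb R^d$.
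- The *logistic model* $\mathcal L$: $dP_0/dP_1(x)=\exp(\theta^\top x-\psi)$ for some $\theta$ and $\psi$, with $P_1$ otherwise arbitrary.
- The *unrestricted model* $\mathcal U$: all pairs.

Each model is invariant under invertible affine maps, and $\mathcal G\subset\mathcal T\cap\mathcal L$. Given $\alpha,\delta\in(0,1)$, a procedure is *valid over* $\mathcal M$ if
$$\mathbb P\{R_0(\hat\phi)>\alpha\}\le\delta\quad\text{for every }(P_0,P_1)\in\mathcal M .$$

We always measure power on LDA pairs, so the models differ only in the strength of the guarantee. We use two criteria.

The first is a minimal demand at fixed sample sizes. A procedure is *separating* if
$$\sup\big\{\mathbb E R_1(\hat\phi):P_j=\mathcal N(\mu^j,I),\ \|\mu^1-\mu^0\|\ge t\big\}\to0\quad\text{as }t\to\infty .$$
The *critical violation rate* $\delta^*(\mathcal M)$ is the infimum of those $\delta$ for which some separating procedure is valid over $\mathcal M$.

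The second accounts for the amount of separation. The Mahalanobis distance of an LDA pair is $\Delta=\|\Sigma^{-1/2}(\mu^1-\mu^0)\|$. For a type II error target $\beta\in(0,1)$, let
$$\Pi(\mathcal M)=\sup_{\hat\phi\text{ valid over }\mathcal M}\ \ \inf_{\text{LDA pairs at distance }\Delta}\ \mathbb P\{R_1(\hat\phi)\le\beta\}.$$

We write $\Phi$ for the standard normal distribution function, $z_a=\Phi^{-1}(1-a)$, and $N=\mathcal N(0,I)$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $e_1$ is the first coordinate vector. Finally, with $q=1-p$, define
$$\rho=\rho(n_0,n_1)=\sup_{0<p<1}\frac{p^{n_0}q^{n_1}+p^{n_1}q^{n_0}}{1-p^n-q^n}.\tag{1}$$
Taking $p=n_0/n$ gives $\rho\ge\{n_0/(en)\}^{n_0}$. Expanding $(p+q)^n$ gives $\rho\le\binom n{n_0}^{-1}$ when $n_0\ne n_1$. If $n_0=1$ and $n_1\ge2$, letting $p\to0$ shows that $\rho=1/n$.

## 3 Constructing NP classifiers for a scarce class 0

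### 3.1 The two-ball classifier

Fix $\eta\in(0,1/2)$, and put $\Gamma=\|X^0_1-X^1_1\|$ and $r=\eta\Gamma$. Let $S$ be the event that $\Gamma>0$ and, for $j=0,1$, the whole class $j$ sample lies in $B(X^j_1,r)$. Define
$$\hat\phi_\eta(x)=\mathbf 1(S)\,\mathbf 1\{x\in B(X^1_1,r)\}.$$
As the means move apart, $r\to\infty$ in probability while the laws of the within-class distances do not change. Hence $\hat\phi_\eta$ is separating.

**Proposition 1.** *Let $n_0\ge1$ and $n_1\ge2$. The supremum of $\mathbb P\{R_0(\hat\phi_\eta)>\alpha\}$*

1. *over $\mathcal U$ is at most $(1-\alpha)^{n_0}$;*
2. *over $\mathcal T$ is at most $\max\{(1-\alpha)^n,\rho\}+(3n+4)\eta^{1/3}$;*
3. *over $\mathcal G$ tends to $0$ as $\eta\to0$.*

Part 2 is the main step, because the unknown distribution may have clusters at arbitrarily many scales. Its proof cuts the space with random hyperplanes, stopping at a scale somewhat coarser than $\|h\|$. If the noise vectors are cut apart, the risk of a violation is governed by $\rho$. If they stay in one cell, it is governed by $(1-\alpha)^n$. These events are complementary, so we obtain a maximum rather than a sum.

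### 3.2 Whitening with class 1 observations

The next two constructions begin with the same step. Compute the sample mean $\hat\mu$ and covariance $\widehat\Sigma$ of the first $\lfloor n_1/2\rfloor$ class 1 observations. If $\widehat\Sigma$ is singular, output $\hat\phi\equiv0$. Otherwise, work in the coordinates $y=\widehat\Sigma^{-1/2}(x-\hat\mu)$.

Conditionally on this step, let $Q_0,Q_1$ be the class distributions in the new coordinates. They belong to the same model as $(P_0,P_1)$. Let $V_1,\dots,V_{n_0}$ be the transformed class 0 observations. Let $\widehat Q$ be the empirical measure of the remaining $m=\lceil n_1/2\rceil$ transformed class 1 observations.

Under LDA, $Q_1=\mathcal N(\tilde\mu,\widetilde\Sigma)$, and the law of $\omega=\|\tilde\mu\|+\|\widetilde\Sigma-I\|$ does not depend on the parameters. Standard concentration for Gaussian sample means and covariances gives
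$$\mathbb P(\omega>x)\le C\exp(-mx^2/C),\qquad 0<x\le1,\tag{2}$$
where $C$ depends only on $d$. In particular, for fixed $d$ and $n_1,\Delta\to\infty$, we have $\|V_i\|/\Delta\to1$ in probability, uniformly over LDA pairs at distance $\Delta$.

### 3.3 A classifier for the logistic model

This classifier has tuning constants $\theta_0,\varepsilon,\zeta,r,z,R,R'$ and $p$, which are chosen in Appendix A.3. Let $W=\{R<\|y\|\le R'\}$ and $g(y)=e^{\theta_0\|y\|}\mathbf 1_W(y)$. Check that
$$\sup_{\text{half-spaces }H}|\widehat Q(H)-N(H)|\le\zeta/2,\qquad\int g\,d\widehat Q\le\varepsilon,\qquad V_1,\dots,V_{n_0}\in W.\tag{3}$$
If (3) holds, then with probability $p$ output the indicator of
$$\{y:\|y\|\le r,\ \hat u^\top y\le z\},\qquad \hat u=V_1/\|V_1\|.\tag{4}$$
In all other cases output $0$.

The second check certifies that a slope of $\theta_0$ or less is unlikely to carry a class 0 observation into $W$. This certificate is reliable when $e^{\theta_0R'}$ is small compared with $m$. That is why class 0 must not lie too far away.

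### 3.4 A classifier for small $\alpha$ and $\delta$

Let $\Lambda=\sqrt{2\log(1/\alpha)}$ and $s=\Lambda^3/m$. Given $D_1<D_2$ and a finite family $\mathcal E$ of sets, check that
$$N(E)/3-s\le\widehat Q(E)\le3N(E)+s\quad\text{for all }E\in\mathcal E.\tag{5}$$
If (5) holds and $D_1\Lambda\le\|V_i\|\le D_2\Lambda$ for every $i$, output the indicator of $B(0,\sqrt\Lambda)$. Otherwise output $0$.

### 3.5 A threshold for a given linear score

The translation model also admits a simple threshold for any direction $\hat A$ trained on separate data, such as the sparse LDA direction used by Tong et al. (2020). It combines the umbrella algorithm with the classical exchangeability argument for a shift.

Let $\bar W$ be the mean score $\hat A^\top X$ of $n_0'\ge1$ left-out class 0 observations. Let $T_1,\dots,T_m$ be the scores of $m$ left-out class 1 observations. Divide these into $J=\lfloor m/n_0'\rfloor$ disjoint blocks of size $n_0'$, with means $M_1,\dots,M_J$. In terms of order statistics, set
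$$\widehat C=\bar W-M_{(j)}+T_{(k)},\qquad v(k)=\sum_{i=k}^m\binom mi(1-\alpha)^i\alpha^{m-i}.$$

**Proposition 2.** *In any dimension, $\mathbf 1(\hat A^\top x>\widehat C)$ is valid over $\mathcal T$ if $j/(J+1)+v(k)\le\delta$.*

*Proof.* Condition on $\hat A$ and put $a=\hat A^\top h$. The variables $T_i-a$ are distributed as class 0 scores. The threshold $T_{(k)}-a$ has type I error above $\alpha$ only if at least $k$ of them fall strictly below the $(1-\alpha)$-quantile. This has probability at most $v(k)$. Moreover, $\widehat C<T_{(k)}-a$ only if $\bar W+a<M_{(j)}$. Since $\bar W+a,M_1,\dots,M_J$ are i.i.d., this has probability at most $j/(J+1)$. ∎

Now fix $\hat A$, $n_0'$ and an LDA pair, and let $m\to\infty$. Take the smallest $k$ with $v(k)\le m^{-1/2}$, and then the largest admissible $j$. Consistency of sample quantiles gives
$$\widehat C-\bar W\to(\hat A^\top\Sigma\hat A)^{1/2}\big(z_\alpha+z_\delta/\sqrt{n_0'}\big)\quad\text{in probability}.$$
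This is the exact Gaussian threshold for known $\Sigma$.

## 4 Theoretical analysis

### 4.1 Finite-sample lower bounds

Following the idea of Bahadur and Savage (1956), we place probability mass where the samples may fail to reveal it. Here the modified pair must also stay within the model.

**Lemma 3.** *Let $\hat\phi$ be valid over $\mathcal M$. Suppose $(P_0',P_1')\in\mathcal M$ and $P_j'\ge w_jP_j$ as measures, where $w_0,w_1>0$. When the samples come from $(P_0,P_1)$,*
$$\mathbb P\Big\{\int\hat\phi\,dP_0'>\alpha\Big\}\le\delta\,w_0^{-n_0}w_1^{-n_1}.$$

*Proof.* The law of the samples under $(P_0',P_1')$ is at least $w_0^{n_0}w_1^{n_1}$ times their law under $(P_0,P_1)$. ∎

**Proposition 4.** *Fix any LDA pair at distance $\Delta$, and let $p_\beta=\mathbb P\{R_1(\hat\phi)\le\beta\}$ under that pair.*

*(a) Suppose $\hat\phi$ is valid over $\mathcal G$. If $0<t\le\Delta$ and $\Phi(z_\beta-t)>\alpha$, then*
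$$p_\beta\le\Phi\{\sqrt{n_0}(\Delta-t)-z_\delta\}.$$

*(b) Suppose $\hat\phi$ is valid over $\mathcal T$. If $\alpha<1-\beta$, then $p_\beta\le\delta\{1-\alpha/(1-\beta)\}^{-n}$. If $\alpha<(1-\beta)n_1/n$, then also $p_\beta\le\delta(en/n_0)^{n_0}$.*

*(c) Suppose $\hat\phi$ is valid over $\mathcal L$. If $t,r>0$, $w\in(0,1)$ and $(1-w)\Phi(z_\beta-t)>\alpha$, then*
$$p_\beta\le\frac{\delta}{w^{n_0}}\exp\Big\{\frac{n_1w}{1-w}\,e^{t^2/2-t(\Delta-r)}\Big\}+n_0\Phi(-r).$$

*Proof.* By affine invariance, assume $P_1=N$ and $P_0=\mathcal N(\Delta e_1,I)$. Write $N_t=\mathcal N(te_1,I)$. The Neyman-Pearson lemma gives
$$\int\phi\,dP_1\ge1-\beta\quad\Longrightarrow\quad\int\phi\,dN_t\ge\Phi(z_\beta-t).\tag{6}$$

(a) By (6), the event $\{R_1(\hat\phi)\le\beta\}$ forces a violation under the pair $(N_t,P_1)$. It therefore has probability at most $\delta$ under that pair. Now apply the Neyman-Pearson lemma to $N_t^{\otimes n_0}$ against $P_0^{\otimes n_0}$.

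(b) For $p\in(\alpha/(1-\beta),1)$, let $P_0'=(1-p)P_0+pP_1$, and let $P_1'$ be its translate by $-\Delta e_1$. Then $P_j'\ge(1-p)P_j$ for both $j$. Also, $R_1(\hat\phi)\le\beta$ implies $\int\hat\phi\,dP_0'>\alpha$. Apply Lemma 3 and let $p\downarrow\alpha/(1-\beta)$. For the second bound, take $P_0'=P_1'=(n_0P_0+n_1P_1)/n$ and use $(n/n_1)^{n_1}\le e^{n_0}$.

(c) Let $\bar P_0$ be $P_0$ conditioned on $\{x_1\ge\Delta-r\}$. Define
$$P_0'=(1-w)N_t+w\bar P_0,\qquad dP_1'\propto e^{t^2/2-tx_1}\,dP_0'.$$
This pair lies in $\mathcal L$. Before normalization, $P_1'$ equals $(1-w)P_1$ plus a measure of mass at most $we^{t^2/2-t(\Delta-r)}$. Hence $P_1'\ge w_1P_1$, where
$$w_1^{-1}=1+\frac w{1-w}e^{t^2/2-t(\Delta-r)}.$$
By (6), $R_1(\hat\phi)\le\beta$ implies $\int\hat\phi\,dP_0'>\alpha$. Lemma 3, applied to $(\bar P_0,P_1)$, gives the first term. Replacing $\bar P_0^{\otimes n_0}$ by $P_0^{\otimes n_0}$ changes probabilities by at most $n_0\Phi(-r)$. ∎

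These bounds hold at each individual LDA pair, even for a procedure tailored to that pair.

### 4.2 The sample size requirement

**Theorem 5.** *For all $d\ge1$, $\alpha\in(0,1)$, $n_0\ge1$ and $n_1\ge2$,*
$$\delta^*(\mathcal G)=0,\qquad\delta^*(\mathcal L)=\delta^*(\mathcal U)=(1-\alpha)^{n_0},$$
*and*
$$\max\{(1-\alpha)^n,\ \rho-\alpha^{n_1-1}\}\ \le\ \delta^*(\mathcal T)\ \le\ \max\{(1-\alpha)^n,\ \rho\}.$$
*In particular, $\delta^*(\mathcal T)=(1-\alpha)^{n_0+n_1}$ whenever $\rho\le(1-\alpha)^{n_0+n_1}$.*

The two-ball classifier gives all four upper bounds. The table lists the smallest $n_1$ for which a separating procedure is valid over $\mathcal T$ at $\alpha=.05$.

| | $n_0=1$ | $n_0=2$ | $n_0=31$ |
|---|---|---|---|
| $\delta=.05$ | 58 | 57 | 28 |
| $\delta=.001$ | 999 or 1000 | 133 | 104 |

Under $\mathcal L$, no finite $n_1$ suffices in any of these six cases. The ambiguous entry arises because $\rho=\delta$ exactly at $n_1=999$. At $\delta=.001$, the second class 0 observation saves more than 860 class 1 observations, whereas the third saves one.

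### 4.3 Optimal power under the logistic model

Theorem 5 fixes $n_1$ and lets the separation grow. When both grow, class 1 can help under $\mathcal L$ after all.

**Theorem 6.** *Fix $d$, $n_0$ and $\alpha,\beta,\delta\in(0,1)$. Suppose $n_1\to\infty$, $\Delta\to\infty$ and $(\log n_1)/\Delta\to\vartheta\in[0,\infty]$. Then $\Pi(\mathcal G)\to1$ and $\Pi(\mathcal T)\to1$, whereas*
$$\Pi(\mathcal L)\to\min\Big\{1,\ \delta\Big(1-\frac{\alpha}{\Phi(z_\beta-\vartheta)}\Big)^{-n_0}\Big\}.\tag{7}$$
*The right-hand side is read as $1$ when $\Phi(z_\beta-\vartheta)\le\alpha$.*

Thus the umbrella requirement persists under $\mathcal L$, with $\alpha$ replaced by $\alpha/\Phi(z_\beta-\vartheta)$. Suppose $n_0$ is small enough that
$$\alpha_0:=\alpha/(1-\delta^{1/n_0})<1-\beta .$$
Then the limit in (7) equals 1 if and only if $\vartheta\ge z_\beta+z_{\alpha_0}$, and this constant is positive. The required class 1 sample size is therefore
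$$n_1=\exp\{(z_\beta+z_{\alpha_0}+o(1))\Delta\}.$$
For example, let $n_0=1$ and $\alpha=\beta=\delta=.05$. Then $\Pi(\mathcal L)\to1$ at distance $\Delta=\sqrt{\log n_1}$. At the larger distance $\Delta=(\log n_1)^2$, the limit is about $.053$.

### 4.4 Small error levels

The last theorem locates, to first order, the separations at which each model allows high power.

**Theorem 7.** *Fix $d$, $n_0$, $\beta\in(0,1)$ and $b,c,D>0$. Let $\alpha\to0$ with*
$$\delta=\alpha^{n_0b^2+o(1)},\qquad n_1=\alpha^{-c^2+o(1)},\qquad\Delta=(D+o(1))\sqrt{2\log(1/\alpha)}.$$
*Then $\Pi(\mathcal M)\to1$ if all inequalities in the row of $\mathcal M$ hold, and $\Pi(\mathcal M)\to0$ if any one of them is strictly reversed.*

| Model | Conditions |
|---|---|
| $\mathcal G$ | $D>1+b$ |
| $\mathcal T$ | $D>1+b$ and $c>\max(1,b)$ |
| $\mathcal L$ | $D>1+b$ and $D<(1+c^2-b^2)/2$ |

The condition $c>\max(1,b)$ is the requirement of Theorem 5 on a logarithmic scale. Once it holds, dropping normality costs no separation to first order, provided translation is retained. Under the logistic model, high power is possible only in a bounded window of separations. The open window is nonempty exactly when $c>1+b$.

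## 5 Discussion

Of the two links contained in the LDA model, translation is the one that lifts the class 0 sample size requirement at fixed sample sizes. It does so without any moment condition, so heavy-tailed distributions are covered. Linear log odds help only if the class 1 sample is large enough relative to the separation.

The results have limits. The bounds on $\delta^*(\mathcal T)$ can differ by up to $\alpha^{n_1-1}$. The two-ball classifier needs a very large Euclidean separation when $\delta$ is close to critical, so we do not propose it for practice. Theorems 6 and 7 keep $d$ and $n_0$ fixed, and Theorem 7 does not cover its boundaries. We leave open how the logistic window changes when $d$ grows and the discriminant direction is sparse.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Write $B=B(X^1_1,r)$. A violation means that $S$ occurs and $P_0(B)>\alpha$. On $S$, every class 0 observation is at distance at least $(1-\eta)\Gamma>r$ from $X^1_1$, so none lies in $B$.

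**Part 1.** Given $X^1_1$, consider the smallest closed ball around it with $P_0$-mass at least $\alpha$. In a violation, this ball is contained in $B$, so the class 0 sample avoids it. That has probability at most $(1-\alpha)^{n_0}$.

**Part 2.** Put $F=P_0$. Write $X^0_i=U_i$ and $X^1_j=U_j'+h$, where the $n$ noise vectors $U_i,U_j'$ are i.i.d. from $F$. By scale equivariance, assume $\|h\|\in\{0,1\}$.

We use a Poisson hyperplane process (see Schneider and Weil, 2008). Parametrize hyperplanes as $\{x:u^\top x=b\}$, with sides $\{u^\top x\le b\}$ and $\{u^\top x>b\}$. Let $\nu$ be the product of uniform measure for $u$ on the sphere and Lebesgue measure for $b$. Normalize it so that the hyperplanes separating $x$ from $x'$ have measure $\|x-x'\|$.

Independently of the data, let hyperplanes arrive with intensity $\nu(dH)\,dt$. By any time $t$, only finitely many have met a given bounded set. They therefore divide $\mathbb R^d$ into countably many cells.

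A hyperplane *cuts* if it has noise vectors on both sides. It cuts *cleanly* if all $U_i$ lie on one side and all $U_j'$ on the other. Let $\lambda$ and $\lambda_*$ be the $\nu$-measures of these two sets of hyperplanes, and let $\tau$ be the time of the first cut. Given the data, $\tau$ is exponential with rate $\lambda$, and the first cut is clean with probability $\lambda_*/\lambda$. The event $\{\tau>t\}$ says that all noise vectors share a cell at time $t$. Fix a horizon $t_0>0$.

*Step 1: clean cuts.* Fix the partition at time $t$ and a hyperplane $H$. Suppose $H$ divides a cell into parts of $F$-mass $a$ and $a'$. The probability that all noise vectors lie in this cell and $H$ cuts cleanly is
$$a^{n_0}a'^{\,n_1}+a^{n_1}a'^{\,n_0}\le\rho\,\{(a+a')^n-a^n-a'^{\,n}\},$$
by (1) and homogeneity. The expression in braces is the probability that they all lie in the cell and $H$ cuts.

Sum over cells, integrate over $H$, and average over the partition. This gives $\mathbb E(\lambda_*e^{-t\lambda})\le\rho\,\mathbb E(\lambda e^{-t\lambda})$. Integrating over $t\in[0,t_0]$ yields
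$$\mathbb P(\tau\le t_0,\text{ first cut clean})\le\rho\,\mathbb P(\tau\le t_0).\tag{8}$$

*Step 2: other cuts.* A cut that is not clean separates some $U_i$ from $U_1$, or some $U_j'$ from $U_1'$. Thus $\lambda-\lambda_*\le nr$ on $S$. Also,
$$r=\eta\Gamma\le\eta(\|U_1-U_1'\|+\|h\|)\le\eta(\lambda+\|h\|).\tag{9}$$
It follows that
$$\mathbb P(S,\ \tau\le t_0,\text{ first cut not clean})\le\mathbb E\Big\{n\eta(\lambda+\|h\|)\int_0^{t_0}e^{-t\lambda}dt\Big\}\le n\eta(1+t_0\|h\|).\tag{10}$$
If $h=0$, then $\lambda\ge\Gamma>0$ on $S$, so $\tau<\infty$ there. Letting $t_0\to\infty$ in (8) and (10) gives $\mathbb P(S)\le\rho+n\eta$, which suffices. From now on, $\|h\|=1$.

*Step 3: reduction to one cell.* By (9),
$$\mathbb P(\tau>t_0,\ r\ge1/2)\le e^{t_0-t_0/(2\eta)}.\tag{11}$$
Let $C_1$ be the cell containing $U_1'$ at time $t_0$. If $r<1/2$, every point of $B$ is within $3/2$ of $U_1'$. Given the data, the expectation of $F(B\setminus C_1)$ is then at most $(3t_0/2)F(B)$. Let $\gamma\in(0,1)$ and $\alpha'=(1-\gamma)\alpha$. Markov's inequality gives
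$$\mathbb P\{r<1/2,\ F(B)>\alpha,\ F(B\cap C_1)\le\alpha'\}\le3t_0/(2\gamma).\tag{12}$$

*Step 4: violations within one cell.* Condition on the partition at time $t_0$. Fix a cell $C$, and let $F_C=F(\cdot\cap C)$. Let $E_C$ be the event that $S$ occurs, all noise vectors lie in $C$, $r<1/2$, and $F_C(B)>\alpha'$. This event is empty unless $F(C)>\alpha'$. In that case define
$$x_C=\max\{x\in\mathbb R:F_C(\{y:h^\top y\ge x\})\ge\alpha'\}.$$
Every $y\in B$ satisfies $h^\top y\ge h^\top U_1'+1-r$. Hence, on $E_C$, for every $j$,
$$h^\top U_j'\le h^\top U_1'+r<h^\top U_1'+1-r\le x_C .$$
So all $U_j'$ lie in the fixed set $C\cap\{h^\top y<x_C\}$, whose mass is at most $F(C)-\alpha'$.

Next condition on the $U_j'$. On $E_C$, all $U_i$ lie in $C$ and avoid the smallest closed ball around $U_1'+h$ with $F_C$-mass at least $\alpha'$. They too are confined to a set of mass at most $F(C)-\alpha'$. Therefore
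$$\mathbb P(E_C\mid\text{partition})\le\{F(C)-\alpha'\}^n\le(1-\alpha')^nF(C)^n .$$
Since $\mathbb E\sum_CF(C)^n=\mathbb P(\tau>t_0)$, we obtain
$$\mathbb P\Big(\bigcup_CE_C\Big)\le(1-\alpha')^n\,\mathbb P(\tau>t_0).\tag{13}$$

*Step 5: conclusion.* Every violation lies in one of the events in (8) and (10)–(13). Take $\gamma=\eta^{1/3}$ and $t_0=\gamma^2$. The bounds (8) and (13) sum to at most
$$\max\{\rho,(1-\alpha')^n\}\le\max\{\rho,(1-\alpha)^n\}+n\gamma .$$
The bounds (10), (11) and (12) are at most $2n\gamma$, $2\gamma$ and $3\gamma/2$, respectively. For (11), we used $e^{1-x}\le1/x$ with $x=1/(2\gamma)$. Adding these bounds proves Part 2.

**Part 3.** Let $\sigma^2=\operatorname{tr}\Sigma$. By Markov's inequality, any ball of $P_0$-mass above $\alpha$ meets $B(\mu^0,\sigma/\sqrt\alpha)$. A violation therefore implies $(1-\eta)\Gamma\le\|X^0_1-\mu^0\|+\sigma/\sqrt\alpha$. Hence it implies
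$$\|X^1_1-X^1_2\|/\sigma\le2\eta\,\big(\|X^0_1-\mu^0\|/\sigma+\alpha^{-1/2}\big).$$
Projection on a leading eigenvector of $\Sigma$ shows that the left side is at least $\sqrt{2/d}\,|Z|$, for a standard normal $Z$. The variable $\|X^0_1-\mu^0\|/\sigma$ has second moment 1. So the probability of the last display tends to 0 with $\eta$, uniformly over $\mathcal G$. ∎

### A.2 Proof of Theorem 5

The upper bounds follow from Proposition 1 by letting $\eta\to0$. For the lower bounds, let $\hat\phi$ be separating. For every $\beta$, we then have $p_\beta\to1$ as $\Delta\to\infty$ with $\Sigma=I$.

Suppose $\hat\phi$ is valid over $\mathcal L$, and fix $0<w<1-\alpha$. Choose $\beta$ so small that $(1-w)\Phi(z_\beta-1)>\alpha$. Apply Proposition 4(c) with $t=1$ and $r=\Delta/2$, and let $\Delta\to\infty$. This gives $\delta\ge w^{n_0}$. Hence $\delta^*(\mathcal U)\ge\delta^*(\mathcal L)\ge(1-\alpha)^{n_0}$.

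Suppose $\hat\phi$ is valid over $\mathcal T$. Proposition 4(b), with $\Delta\to\infty$ and then $\beta\to0$, gives $\delta\ge(1-\alpha)^n$. It remains to prove $\delta\ge\rho-\alpha^{n_1-1}$.

*A distribution with clusters at $K$ scales.* Fix $p\in(0,1)$, $K\ge1$ and $\beta\in(0,1-\alpha)$. Let $Z\sim N$ and $\xi_1,\dots,\xi_K\sim\text{Bernoulli}(p)$ be independent. For $0\le k\le K$, let $F_k$ be the law of
$$Z+\sum_{l>k}\xi_lL_le_1 .$$
We choose the scales in the order $L_K,\dots,L_1$. Given $F_k$, choose $L_k$ so large that $\mathbb ER_1(\hat\phi)\le\beta^2$ whenever the two classes are translates of $F_k$ at distance $L_k$.

Such a choice exists. For given class locations, $\mathbb ER_1(\hat\phi)$ is the integral of a $[0,1]$-valued function of $n+1$ noise vectors, including that of the test point. Under $N^{\otimes(n+1)}$, this integral tends to 0 uniformly as the distance grows. The same then holds under $F_k^{\otimes(n+1)}$, by absolute continuity.

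*Its violation rate.* Take $P_0=P_1=F_0$, which is a pair in $\mathcal T$. Each observation carries its own bits $\xi_1,\dots,\xi_K$. Let $A_k$ be the event that all observations share their first $k-1$ bits, while the $k$th bit is constant within each class and differs between the classes. These events are disjoint, and
$$\mathbb P(A_k)=(p^n+q^n)^{k-1}(p^{n_0}q^{n_1}+p^{n_1}q^{n_0}).$$
Condition on the first $k$ bits of all observations. On $A_k$, the samples come from two translates of $F_k$ at distance $L_k$. By Markov's inequality, with probability at least $1-\beta$, the integral of $\hat\phi$ against the class 1 translate is at least $1-\beta$.

That translate is a component of $F_0$, and its weight is the probability of the corresponding bit prefix. If this weight exceeds $a=\alpha/(1-\beta)$, a violation occurs.

Consider the prefixes of probability at most $a$ that have no shorter prefix with this property. They define disjoint events. So the chance that the class 1 sample shares any prefix of probability at most $a$ is at most $a^{n_1-1}$. We conclude that
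$$\delta\ge\sum_{k=1}^K\mathbb P(A_k)-\beta-a^{n_1-1}.$$
Let $K\to\infty$ and $\beta\to0$, and take the supremum over $p$. ∎

### A.3 Proof of Theorem 6

**Lemma 8.** *Given $r,\varepsilon>0$ and $z\in\mathbb R$, there exist $R>0$ and $\zeta\in(0,1/4)$ with the following property. Suppose $dQ_0/dQ_1=e^{\theta^\top y-\psi}$ and $|Q_1(H)-N(H)|\le\zeta$ for all half-spaces $H$. Then, for every unit vector $u$,*
$$Q_0(\|y\|\le r,\ u^\top y\le z)\le\{\Phi(z-\theta^\top u)+\varepsilon\}\,Q_0(\|y\|\le R).$$

*Proof.* Put $2a=N(\|y\|\le r+3,\ y_1\ge r+1)>0$, and choose $M>0$ with $e^{-M}\le a\varepsilon$. Choose $R\ge r+3$ so that $\mathcal N(\theta,I)$ gives $B(0,R)$ mass at least $1/(1+\varepsilon/2)$ whenever $\|\theta\|\le M$.

Suppose no $\zeta$ works. Then there are counterexamples $(Q_{1,k},\theta_k,u_k)$ whose half-space discrepancies tend to 0. By the Cramér-Wold theorem, $Q_{1,k}\Rightarrow N$. Let $\mathcal R_k$ be the ratio of the left-hand $Q_0$-probability to the right-hand one. Along a subsequence, $u_k\to u$ and one of two cases holds.

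In the first case, $\|\theta_k\|>M$ and the directions $v_k=\theta_k/\|\theta_k\|$ converge. For large $k$, we have $Q_{1,k}(\|y\|\le R,\ v_k^\top y\ge r+1)\ge a$. Hence
$$\mathcal R_k\le\frac{e^{r\|\theta_k\|}}{a\,e^{(r+1)\|\theta_k\|}}\le\varepsilon .$$

In the second case, $\theta_k\to\theta$ with $\|\theta\|\le M$. The factor $e^{-\psi}$ cancels in $\mathcal R_k$. The remaining integrands are uniformly bounded and converge locally uniformly off a closed $N$-null set. So $\mathcal R_k$ converges to the corresponding ratio for $\mathcal N(\theta,I)$, which is at most $\Phi(z-\theta^\top u)+\varepsilon/2$.

Both cases contradict the choice of the counterexamples. ∎

The conclusion of Lemma 8 remains true when $R$ is increased.

**Upper bound in (7).** We may assume $\Phi(z_\beta-\vartheta)>\alpha$. Take $t>\vartheta$ close to $\vartheta$, then $0<w<1-\alpha/\Phi(z_\beta-t)$, and $r=\sqrt\Delta$. We have $n_1e^{t^2/2-t(\Delta-r)}\to0$. Proposition 4(c) gives $\limsup\Pi(\mathcal L)\le\delta w^{-n_0}$. Now let $w$ increase to its bound and $t\downarrow\vartheta$.

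**Lower bound in (7).** We tune the classifier of Section 3.3. If $\vartheta=0$, set $\theta_0=0$ and $R'=\infty$. Otherwise, choose $0<\theta_0<\theta_1<\vartheta$ and set $R'=(\log m)/\theta_1$. In both cases, $\|g\|_\infty=o(m)$.

Fix $\varepsilon\in(0,\delta/9)$ and put $z=z_\beta+\varepsilon$. Choose $r$ with $N(\|y\|\le r,\ y_1\le z)>1-\beta$. Take $R$ and $\zeta$ from Lemma 8, and enlarge $R$ until $\int_{\|y\|>R}e^{\theta_0\|y\|}dN<\varepsilon/2$. Finally, set
$$\kappa=\Phi(z-\theta_0)+\varepsilon,\qquad p=\min\{1,\ (\delta-9\varepsilon)(1-\alpha/\kappa)^{-n_0}\},$$
with $p=1$ if $\kappa\le\alpha$.

*Validity.* Condition on the whitening step. The Vapnik-Chervonenkis theorem says that empirical measures converge uniformly over half-spaces, at a rate that does not depend on the distribution. So if the half-space discrepancy between $Q_1$ and $N$ exceeds $\zeta$, the first check in (3) passes with probability $o(1)$.

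The variance of $\int g\,d\widehat Q$ is at most $\|g\|_\infty\int g\,dQ_1/m$. If $\int g\,dQ_1>2\varepsilon$, Chebyshev's inequality shows that the second check passes with probability at most $2\|g\|_\infty/(m\varepsilon)=o(1)$. Both estimates are uniform over $\mathcal L$.

It remains to consider $Q_1$ with discrepancy at most $\zeta$ and $\int g\,dQ_1\le2\varepsilon$. Then
$$e^\psi=\int e^{\theta^\top y}dQ_1\ge Q_1(\theta^\top y\ge0)\ge1/4,$$
and consequently
$$Q_0(y\in W,\ \theta^\top y\le\theta_0\|y\|)\le4\int g\,dQ_1\le8\varepsilon .$$
Apart from an event of probability at most $8\varepsilon$, $V_1\in W$ therefore implies $\theta^\top\hat u>\theta_0$. By Lemma 8, the set (4) then has $Q_0$-mass at most $\kappa\,Q_0(\|y\|\le R)$.

A violation now requires $Q_0(\|y\|\le R)>\alpha/\kappa$, which is impossible if $\kappa\le\alpha$. It also requires that every $V_i$ avoid $B(0,R)$ and that the randomization select (4). This has probability at most $p(1-\alpha/\kappa)^{n_0}\le\delta-9\varepsilon$. The total violation rate is at most $\delta-\varepsilon+o(1)$. Hence the procedure is valid for large $n_1$.

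*Power.* Under LDA, (2) and the same two estimates show that the first two checks pass with probability tending to 1. So does the third, because $\|V_i\|/\Delta\to1$, $\Delta\to\infty$ and $\limsup\Delta/R'<1$. Also, $Q_1\to N$ in total variation, in probability. Thus the set (4) has $Q_1$-mass above $1-\beta$ with probability tending to 1.

We conclude that $\liminf\Pi(\mathcal L)\ge p$. Let $\varepsilon\downarrow0$, and let $\theta_0\uparrow\vartheta$ if $\vartheta>0$. This proves (7).

**The models $\mathcal T$ and $\mathcal G$.** Put $\varepsilon=\min(\alpha,\beta,\delta/2)$, and choose $R$ with $N(\|y\|>R)<\varepsilon/4$. After whitening, output the indicator of $B(0,R)$ if $\widehat Q(\|y\|>R)\le\varepsilon/2$ and $\|V_1\|>3R$. Otherwise output $0$. Under LDA, the type II error is at most $\beta$ with probability tending to 1.

Under $\mathcal T$, if $Q_1(\|y\|>R)>\varepsilon$, the check on $\widehat Q$ passes with probability $o(1)$, uniformly. Otherwise, $Q_0\{B(0,R)\}>\alpha$ forces the shift between $Q_0$ and $Q_1$ to have length at most $2R$. Then $\mathbb P(\|V_1\|>3R)\le\varepsilon\le\delta/2$. The procedure is thus valid for large $n_1$, and $\Pi(\mathcal G)\ge\Pi(\mathcal T)\to1$. ∎

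### A.4 Proof of Theorem 7

Recall that $\alpha=e^{-\Lambda^2/2}$. Throughout, $\varepsilon>0$ is a sufficiently small constant.

**Impossibility.** Suppose $D<1+b$. Apply Proposition 4(a) with $t=\min\{\Delta,(1-\varepsilon)\Lambda\}$. Since $z_\delta=(b+o(1))\sqrt{n_0}\,\Lambda$, the bound tends to 0. This covers all three models, as each contains $\mathcal G$.

If $c<1$, then $n\alpha\to0$, and the first bound in Proposition 4(b) is $\delta(1+o(1))\to0$. If $c<b$, the second bound is $\alpha^{n_0(b^2-c^2)+o(1)}\to0$.

Suppose $D>(1+c^2-b^2)/2$. Apply Proposition 4(c) with $t=(1-\varepsilon)\Lambda$, $w=\alpha^{b^2-\varepsilon}$ and $r=\sqrt\Lambda$. Then $\delta w^{-n_0}\to0$, and
$$n_1w\,e^{t^2/2-t(\Delta-r)}=\exp\Big[\frac{\Lambda^2}2\big\{c^2-b^2+\varepsilon+(1-\varepsilon)^2-2(1-\varepsilon)D+o(1)\big\}\Big]\to0 .$$
Hence $\Pi(\mathcal L)\to0$.

**Attainability: common steps.** We use the classifier of Section 3.4. Choose $D_1<D<D_2$ so that $[D_1,D_2]$ lies within the open range allowed for the model. Write $B=B(0,\sqrt\Lambda)$ and $W=\{D_1\Lambda\le\|y\|\le D_2\Lambda\}$. The size of $\mathcal E$ will not depend on $\alpha$.

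For any set $E$ and $x>0$, Markov's inequality applied to $e^{\pm m\widehat Q(E)}$ gives
$$\mathbb P\{Q_1(E)/2-x\le\widehat Q(E)\le2Q_1(E)+x\}\ge1-2e^{-mx}.\tag{14}$$

*Power.* Under LDA, (2) shows that $dQ_1/dN=1+O_P(\Lambda^2m^{-1/2})$ uniformly on $B(0,(c+1)\Lambda)$. Both measures give the complement of this ball mass $o_P(1/m)$. By (14) with $x=s/2$, the check (5) passes with probability tending to 1. With probability tending to 1, we also have $V_i\in W$ for all $i$ and $Q_1(B)>1-\beta$. So only validity remains.

*Reduction for validity.* Condition on the whitening step. Apply (14) with $x=s$, noting that $e^{-\Lambda^3}=o(\delta)$. The check (5) passes with probability $o(\delta)$ unless
$$N(E)/6-s\le Q_1(E)\le6N(E)+4s\quad\text{for all }E\in\mathcal E .$$
We may therefore assume these inequalities. Since $s=\alpha^{c^2+o(1)}$, they imply the following bounds, whenever the sets involved belong to $\mathcal E$:
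$$Q_1(\|y\|\ge\ell\Lambda)\le\alpha^{\min(\ell,c)^2-o(1)},\tag{15}$$
$$Q_1\{B(\ell\Lambda u,1)\}\ge\alpha^{\ell^2+o(1)}\qquad(\ell<c,\ \|u\|=1).\tag{16}$$
It now suffices to show that $Q_0(B)>\alpha$ implies $Q_0(W)\le\alpha^{b'}$, for a constant $b'>b^2$ and all small $\alpha$. The violation rate is then $o(\delta)$, uniformly over the model.

**The model $\mathcal T$.** Choose $\varepsilon$ with $D_1>1+b+3\varepsilon$ and $c>\max(1,b)+\varepsilon$. Let $\mathcal E$ consist of the sets in (15) for $\ell=1+\varepsilon$ and $\ell=b+\varepsilon$. Let $h$ be the shift between $Q_0$ and $Q_1$.

If $Q_0(B)>\alpha$, then $Q_1(\|y\|\ge\|h\|-\sqrt\Lambda)>\alpha$. By (15), this forces $\|h\|\le(1+2\varepsilon)\Lambda$. Therefore
$$Q_0(W)\le Q_1\{\|y\|\ge(b+\varepsilon)\Lambda\}\le\alpha^{(b+\varepsilon)^2-o(1)}.$$

**The model $\mathcal G$.** Take $\mathcal E$ empty. By (2), $\omega\le1/\Lambda$ with probability $1-o(\delta)$. On this event, Gaussian tail bounds give (15) with $\ell$ in place of $\min(\ell,c)$. The preceding argument then applies with no condition on $c$.

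**The model $\mathcal L$.** The hypotheses imply $c>1+b$. Let $1/\varepsilon$ be an integer. Let $\mathcal E$ consist of

- the sets in (15) for $\ell\in\{D_1,D_1+\varepsilon,\dots\}\cap[D_1,D_2]$;
- the balls in (16) for $\ell\in\{0,\varepsilon,\dots,1\}$ and $u$ in a finite $\varepsilon$-net of the unit sphere.

Below, the constants in $O(\varepsilon)$ depend only on $D_2$, and $\alpha$ is small given $\varepsilon$.

Write $\|\theta\|=t\Lambda$. Since $Q_0(B)\le\exp(t\Lambda^{3/2}-\psi)$, the assumption $Q_0(B)>\alpha$ gives
$$\psi/\Lambda^2\le t\varepsilon+1/2 .$$
For a lower bound on $\psi$, restrict the integral $e^\psi=\int e^{\theta^\top y}dQ_1$ to $B(\ell\Lambda u,1)$. Here $u$ is the net point closest to the direction of $\theta$, or any net point if $\theta=0$. By (16),
$$\psi/\Lambda^2\ge t(\ell-2\varepsilon)-\ell^2/2-\varepsilon,\qquad\ell\in\{0,\varepsilon,\dots,1\}.$$
Comparing the last two displays at $\ell=1$ gives $t\le1+O(\varepsilon)$. Taking the grid point $\ell$ nearest to $t$ then gives $\psi/\Lambda^2\ge t^2/2-O(\varepsilon)$.

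Now let $\ell\in[D_1,D_2]$ be a grid point. Since $\ell>1$ and $t\le1+O(\varepsilon)$, we have $t\ell-t^2/2\le\ell-1/2+O(\varepsilon)$. By (15),
$$Q_0\{\ell\Lambda\le\|y\|\le(\ell+\varepsilon)\Lambda\}\le e^{t(\ell+\varepsilon)\Lambda^2-\psi}\,Q_1(\|y\|\ge\ell\Lambda)\le\alpha^{f(\ell)-O(\varepsilon)},$$
where
$$f(\ell)=\min(\ell,c)^2-2\ell+1=\min\{(\ell-1)^2,\ 1+c^2-2\ell\}.$$
The choice of $[D_1,D_2]$ ensures that the minimum of $f$ on this interval exceeds $b^2$. Take $\varepsilon$ small, and sum over the finitely many shells covering $W$. This gives the required bound on $Q_0(W)$. ∎

## References

A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71, 1984.

J. A. Anderson. Multivariate logistic compounds. *Biometrika*, 66, 1979.

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1956.

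Y.-C. Chen. On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610, 2026.

B. Efron. The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association*, 70, 1975.

S. Gruffaz, M. Fawad, and J. Nevalainen. Extreme binary classification: extreme value theory for extreme constraint on false negative. arXiv:2610.09984, 2026.

M. M. Kalan and S. Kpotufe. Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560, 2024.

P. Rigollet and X. Tong. Neyman-Pearson classification, convexity and stochastic constraints. *Journal of Machine Learning Research*, 12, 2011.

R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

C. Scott and R. Nowak. A Neyman-Pearson approach to statistical learning. *IEEE Transactions on Information Theory*, 51, 2005.

X. Tong, Y. Feng, and J. J. Li. Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 4, 2018.

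X. Tong, L. Xia, J. Wang, and Y. Feng. Neyman-Pearson classification: parametrics and sample size requirement. *Journal of Machine Learning Research*, 21, 2020.

J. Wang, L. Xia, Z. Bao, and X. Tong. Non-splitting Neyman-Pearson classifiers. *Journal of Machine Learning Research*, 25, 2024.

S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12, 1941.

Q. Zhang, Q. Tian, and P. Li. Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623, 2026.
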